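# On Hidden Dependence in the Signed-Update Model of RLVR: Exact Limits of Finite-History Cost Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), a regression makes the next informative sample rarer. Recent work shows, in a signed-update model, that finite update histories cannot determine whether the expected rollout cost is finite. Its examples are not required to share a mixing rate. We determine what a shared rate adds. Suppose that the update signs are stationary, that their $\varphi$-mixing coefficients are at most $Ke^{-cn}$, and that any $L$ consecutive signs are exactly independent. As $L\to\infty$, a guaranteed moment threshold is obtained from the independent one by replacing the Cramér rate $I$ with $(1/I+1/c)^{-1}$. This guarantee holds for every prefactor $K$, and it is sharp when $K$ is large but independent of $L$. Some loss persists for every finite $c$ and every $K>0$. Long independent windows recover the independent threshold exactly when the mixing bound decays superexponentially along a subsequence. For finite hidden chains that refresh with a fixed probability, we prove a different exact law.

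## 1 Introduction

If training updates look independent over every window we inspect, and their dependence is known to decay quickly, can we budget as though they were independent?

Anonymous (2026) provides a model in which this question is precise. Each informative update raises or lowers the success log-odds by a fixed amount, and the wait for the next update grows as success becomes rare. Theorem 4 of that paper finds the moment threshold of the total wait for a two-state Markov chain of signs. Its Theorem 5 constructs processes that agree on all windows of a given length, although one has finite mean cost and the other does not. The mixing constants of those examples depend on the window length, and the paper points to quantitative restrictions on memory as a possible remedy.

We study one strong restriction of this kind. A bound on the $\varphi$-mixing coefficients limits the influence of every past, however unlikely. We also require the window laws to be exactly those of independent signs. Our contributions are as follows.

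- **An exact guarantee.** Given an exponential mixing rate, we find the largest moment threshold that long windows guarantee for every prefactor.
- **Failure at every exponential rate.** For arbitrarily fast exponential decay and an arbitrarily small prefactor, some step sizes give finite mean cost under independence but infinite mean cost for matching examples. These examples exist for every $L$, and any $L$ of their signs are independent.
- **A restriction that can restore the independent answer.** For finite hidden chains with a fixed refresh probability, we find the exact guarantee and determine when it equals the independent threshold.

All results concern the signed-update model. We do not claim that a particular optimizer generates our examples.

## 2 Related Work

**Waiting costs and exponential functionals.** The model and the finite-history question are due to Anonymous (2026). Its rollout cost is close to an exponential functional of a random walk, studied under Markov dependence by Roitershtein (2007). Reading a tail exponent from the zero of a limiting cumulant function is standard (Glynn & Whitt, 1994). These works start from a specified process, whereas we optimize over all processes consistent with partial information.

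**Large deviations under mixing.** Bounded stationary $\varphi$-mixing sequences have exponentially small deviation probabilities (Schonmann, 1989; Bryc & Smoleński, 1993). Superexponential $\varphi$-mixing gives a large deviation principle (Bryc, 1992; Bryc & Dembo, 1996), and the positive half of our Theorem 3 is in the spirit of those blocking arguments. Bryc and Dembo also give Doeblin chains for which the principle fails. Our question is quantitative: how far can the rate fall at a prescribed mixing speed, with all short-window laws fixed?

**Limited independence and proof tools.** Bradley & Pruss (2009) construct stationary, tuplewise independent sequences that violate the central limit theorem. Our examples must also obey a mixing bound that is uniform in the order of independence. We build them from the projections of the Hoeffding decomposition (Efron & Stein, 1981), combined in a signed hard-core expansion. The inductive positivity proof is inspired by Shearer (1985) and Scott & Sokal (2005). Our upper bound selects a scale by an energy increment, as in the regularity lemma for words of Axenovich et al. (2013).

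## 3 Problem Formulation

**The training process.** Fix $0<\varepsilon<p_\star<1$, $\alpha,\delta>0$, and $1/2<q<1$. Put $s=\alpha\delta$. Let $(C_j)_{j\in\mathbb Z}$ be a stationary process in $\{-1,+1\}$ with law $P$. After $j$ feedback events, the success probability $p_j$ satisfies
$$
\operatorname{logit}p_j=\operatorname{logit}\varepsilon+\delta S_j,\qquad S_j=C_1+\dots+C_j .
$$
The event count is $N=\inf\{j:p_j\ge p_\star\}$. Given the signs, the waits at $p_0,\dots,p_{N-1}$ are independent geometric variables with parameters $\lambda(p_j)$. We assume $c_-p^\alpha\le\lambda(p)\le c_+p^\alpha$ for $p<p_\star$, with positive constants. The rollout cost $T_\star$ is the sum of these waits. Its moment threshold is
$$
\xi(P)=\sup\{r>0:\mathbb E T_\star^r<\infty\},\qquad \sup\emptyset=0 .
$$

**The independent reference.** Let $\pi$ be the law of independent signs with $\pi(C_1=+1)=q$. Its rate function on $[-1,1]$ is
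$$
I(m)=\frac{1+m}{2}\log\frac{1+m}{2q}+\frac{1-m}{2}\log\frac{1-m}{2(1-q)} .
$$
Its threshold is $\xi_0=u_0/s$, where $u_0=\log(q/(1-q))$.

**What is known about dependence?** The uniform mixing coefficient is
$$
\varphi(n)=\sup\{|P(B\mid A)-P(B)|:A\in\sigma(C_j,j\le0),\ P(A)>0,\ B\in\sigma(C_j,j\ge n)\}.
$$
An *envelope* is a sequence $a=(a_n)_{n\ge1}$ of positive numbers tending to zero. Its *rate* is
$$
c=\limsup_{n\to\infty}n^{-1}\log(1/a_n)\in[0,\infty].
$$
Thus $a_n=K\rho^n$ has rate $\log(1/\rho)$. The two-state chain of Anonymous (2026) with persistence $\rho$ has $\varphi(n)=q\rho^n$.

**What can be guaranteed?** Let $\mathcal C(a,L)$ contain all stationary laws with $\varphi(n)\le a_n$ for every $n$, whose windows of length $L$ agree with $\pi$. These classes decrease with $L$ and contain $\pi$. We can therefore define
$$
\xi_\star(a)=\lim_{L\to\infty}\ \inf_{P\in\mathcal C(a,L)}\xi(P)\ \le\ \xi_0 .
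$$
Every member reaches the target almost surely, and $N$ has an exponential tail uniformly over the class (Appendix A). Any heavy tail comes from the waits.

## 4 Main Results

We first give the exact guarantee and show that its loss survives at every prefactor. We then state the two estimates behind these results and compare mixing with refreshing.

### 4.1 A mixing rate fixes the guaranteed threshold

Define $\Xi(c)$ by
$$
\frac1{\Xi(c)}=s\max_{-1\le m\le0}|m|\left(\frac1{I(m)}+\frac1c\right),\qquad \Xi(0)=0. \tag{1}
$$
This function is continuous and increasing on $[0,\infty]$, with $\Xi(\infty)=\xi_0$.

**Theorem 1 (Exact finite-history guarantee).** *Let $a$ be an envelope with rate $c$.*

1. *If $0<r<\Xi(c)$, there is an $L$ such that every law in $\mathcal C(a,L)$ has $\mathbb ET_\star^r<\infty$.*
2. *If $r>\Xi(c)$, there is a $K<\infty$ such that, for every $L$, some law in $\mathcal C(Ka,L)$ has $\mathbb ET_\star^r=\infty$. This law can be chosen finitely dependent, with any $L$ of its signs independent.*

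*In particular, $\xi_\star(a)\ge\Xi(c)$ and $\lim_{K\to\infty}\xi_\star(Ka)=\Xi(c)$.*

In part 2, the mixing bound is fixed before the window length is chosen. The independent signs need not be consecutive.

The guarantee approaches $\xi_0$ slowly as mixing becomes faster. Using $I(m)\le I(-1)$ in (1), and then evaluating at $m=1-2q$, gives
$$
\frac{\xi_0}{1+I(-1)/c}\le\Xi(c)\le\frac{\xi_0}{1+(2q-1)u_0/c}.
$$
For $c=\log(1/\rho)$ and small $\rho$, the loss has order $1/\log(1/\rho)$. In the two-state chain it has order $\rho$.

**Corollary 2 (Critical rate for the mean).** *Assume $s<u_0$, so that independent updates have finite mean cost. Define $c_\star$ by*
$$
\frac1{c_\star}=\min_{-1\le m<0}\left(\frac1{s|m|}-\frac1{I(m)}\right). \tag{2}
$$
*Consider the envelope $Ke^{-cn}$ with $c>0$. If $c>c_\star$, then for every $K$ some window length guarantees finite mean cost. If $c<c_\star$ and $K$ is large enough, no window length does.*

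### 4.2 No exponential bound restores the independent threshold

Attaining (1) uses a large prefactor. A strict loss occurs at every prefactor.

**Theorem 3 (When long windows suffice).** *For every envelope $a$ with rate $c$,*
$$
\xi_\star(a)=\xi_0\quad\Longleftrightarrow\quad c=\infty .
$$
*If $c<\infty$, there is an $s_a\in(0,u_0)$, depending only on $a$ and $q$, with the following property. Whenever $s_a<s<u_0$, independent updates have finite mean cost, but every class $\mathcal C(a,L)$ contains a law with infinite mean cost. This law is finitely dependent, and any $L$ of its signs are independent.*

For example, the theorem applies to $a_n=10^{-100n}$. Conditioning on the whole past then changes the probability of any future event by at most $10^{-100}$. Even so, there is an interval of step sizes on which no finite window settles whether the mean is finite.

### 4.3 Gaps both limit and conceal regressions

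Both theorems follow from estimates of
$$
\Lambda_P(u)=\limsup_{n\to\infty}\frac1n\log\mathbb E_Pe^{-uS_n}.
$$
For $0<c<\infty$, put
$$
I_c(m)=\frac{c\,I(m)}{c+I(m)},\qquad \Lambda_c(u)=\max_{|m|\le1}\{-um-I_c(m)\}.
$$

**Proposition 4 (Upper bound).** *Let $a$ have rate $c$, let $0<c'<c$, and let $u,\gamma>0$. For some $L$, every $P\in\mathcal C(a,L)$ satisfies $\Lambda_P(u)\le\Lambda_{c'}(u)+5\gamma$.*

**Proposition 5 (Construction).** *Fix $-1<m'<m<2q-1$, $0<c<\infty$, $0<b<I(m)-I_c(m)$, and $0<\gamma<1$. There is a $K<\infty$ with the following property. For every $h\in(0,b]$ and every $L$, some stationary, finitely dependent law $P$ agrees with $\pi$ on every set of $L$ coordinates and satisfies*
$$
\varphi(n)\le Khe^{-cn}\quad(n\ge1),\qquad
\Lambda_P(u)\ge-um'-I(m')+(1-\gamma)h\quad(u>0).
$$

To see where $I_c$ comes from, consider a path of slope $m$. Test a fraction $\theta$ of its signs in blocks, separated by untested gaps. Independence within blocks charges $\theta I(m)$ per step. The mixing error across gaps charges $(1-\theta)c$. Only the smaller charge is guaranteed, and balancing the two gives $I_c(m)$. A path can adapt to one block length, so Appendix B uses many scales.

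The construction reverses this calculation. It adds probability to long regressions and subtracts probability from paths in which one interval has been resampled. The two changes cancel whenever a gap covers that interval. At distance $d$ from the end of a regression, the intervals have length about $(1-\theta)d$. They are long enough to keep all probabilities positive and short enough to give mixing rate $c$.

### 4.4 Refreshing the hidden state gives a different law

For $0<\rho<1$, consider stationary finite-state Markov chains whose kernels satisfy $R(x,\cdot)\ge(1-\rho)\nu(\cdot)$ for some probability law $\nu$. Let $\mathcal R(\rho,L)$ contain the sign processes that are functions of such a chain and whose windows of length $L$ agree with $\pi$. The number of states is unrestricted. These processes have $\varphi(n)\le\rho^n$.

**Theorem 6 (Exact guarantee under refreshing).**
$$
\lim_{L\to\infty}\ \inf_{P\in\mathcal R(\rho,L)}\xi(P)=\min\left\{\xi_0,\frac{\log(1/\rho)}s\right\}.
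$$

Long windows therefore recover $\xi_0$ in this class exactly when $\rho\le(1-q)/q$. Since $I_c<\min\{I,c\}$ on $[-1,0]$, refreshing always gives a strictly better guarantee than $\Xi(\log(1/\rho))$.

## 5 Numerical Illustration

We evaluate the formulas at $q=0.8$ and $\alpha=\delta=1$, the values used by Anonymous (2026). The minimum in (2) is about $0.3655$, near $m=-0.92$. No simulation is involved.

| Information about the signs | Finite-mean boundary in $\rho$ |
|---|---|
| Long independent windows, $\varphi(n)\le K\rho^n$, arbitrary fixed $K$ | $e^{-c_\star}\approx0.065$ |
| Two-state chain of Anonymous (2026) | $\approx0.130$ |
| Long independent windows, refresh probability $1-\rho$ | $e^{-1}\approx0.368$ |

Infinite mean cost can thus occur at about half the persistence needed by the two-state chain, with no dependence among any $L$ updates.

## 6 Conclusion

In the signed-update model, the finite-history obstruction survives every fixed exponential bound on $\varphi$-mixing. When the windows are independent, formula (1) gives its exact worst-case size over all prefactors. The loss vanishes exactly when the bound is superexponential along a subsequence, while a sufficiently frequent refresh removes it at a finite rate. We have not determined the exact guarantee for each fixed prefactor, or for dependent window laws.

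# Appendix

## A Event Counts and Waiting Costs

**Logical dependencies.** This appendix relates cost to $\Lambda_P$. Appendices B and C prove the two propositions, and Appendix D deduces Theorems 1 and 3. Appendix E treats refreshing.

**Event counts.** Choose $g$ with $a_g\le(2q-1)/4$. Every law in $\mathcal C(a,L)$ satisfies
$$
\mathbb E[C_i\mid C_j,\ j\le i-g]\ge(2q-1)/2 .
$$
Apply Azuma's inequality in each residue class modulo $g$. A union bound shows that $P(S_n\le(2q-1)n/4)$ decays exponentially, uniformly over the class. The same is then true of $P(N>n)$. In particular, $T_\star<\infty$ almost surely.

**Lemma 7 (Cost criterion).** *Let $P$ be stationary and $r>0$. If $\Lambda_P(rs)<0$, then $\mathbb ET_\star^r<\infty$. If $\Lambda_P(rs)>0$, then $\mathbb ET_\star^r=\infty$.*

*Proof.* Put $u=rs$. Let $Y_j$ be the wait at $p_j$ if $j<N$, and zero otherwise. Before the target, $p_j$ is within constant factors of its odds, so $\lambda(p_j)\asymp e^{sS_j}$. A geometric variable with parameter $\lambda\in(0,1]$ has $r$th moment comparable to $\lambda^{-r}$. Hence, uniformly in $j$,
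$$
\mathbb EY_j^r\asymp\mathbb E[e^{-uS_j};N>j]. \tag{3}
$$
If $\Lambda_P(u)<0$, these moments decay exponentially. Subadditivity for $r\le1$, and Minkowski's inequality for $r>1$, give $\mathbb ET_\star^r<\infty$.

For the second claim, split a path at a time $i\in[0,n]$ where $S_i$ is largest. Then $S_i\ge0$, so $e^{-uS_n}\le e^{-u(S_n-S_i)}$. The path restarted at $i$ stays nonpositive. By stationarity and (3),
$$
\mathbb Ee^{-uS_n}\le\sum_{j=0}^n\mathbb E\Big[e^{-uS_j};\max_{i\le j}S_i\le0\Big]\le K(n+1)\,\mathbb ET_\star^r
$$
for a constant $K$. A finite $r$th moment therefore forces $\Lambda_P(u)\le0$. ∎

For the independent law,
$$
\Lambda_\pi(u)=\log(qe^{-u}+(1-q)e^u)=\max_m\{-um-I(m)\}.
$$
This is negative on $(0,u_0)$ and positive beyond $u_0$. Thus $\xi(\pi)=\xi_0=\Xi(\infty)$.

## B The Upper Bound

We prove Proposition 4.

### B.1 Choosing the scales

Let $I_{\max}=\max_{[-1,1]}I$. By uniform continuity, there is a $B\ge1$ with
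$$
|I(y)-I(y')|\le\gamma+B(y-y')^2\qquad(y,y'\in[-1,1]). \tag{4}
$$
The maximum of $\min\{\theta I(y),(1-\theta)c'\}$ over $\theta\in[0,1]$ is $I_{c'}(y)$. The fractions $j/(j+k)$ with $1\le j\le k^2$ are $1/k$-dense in $[0,1]$. We can therefore fix $k$ so that every $y$ has some $j\le k^2$ with
$$
\min\{jI(y),kc'\}\ge(j+k)(I_{c'}(y)-\gamma). \tag{5}
$$
Fix integers $D\ge(k^2+k)\max\{1,I_{\max}/\gamma\}$ and $Q\ge B/\gamma$.

Next choose $\ell_1<\dots<\ell_Q$ so that $D\ell_i$ divides $\ell_{i+1}$ and, for every law obeying the envelope,
$$
\varphi(k\ell_i)\le e^{-c'k\ell_i},\qquad \frac{\log(2\ell_i+2)+\log Q}{\ell_i}\le\gamma. \tag{6}
$$
To see that this is possible, take $c''\in(c',c)$. Infinitely many $g$ satisfy $a_g\le e^{-c''g}$. Round a large such $g$ up to a multiple of the required divisor, and use that $\varphi$ is nonincreasing. Finally, set $L=D\ell_Q$ and let $P\in\mathcal C(a,L)$.

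### B.2 A bound at one scale

Fix $\ell=\ell_i$. A *unit* consists of $\ell$ consecutive signs, and a *block* consists of $D$ consecutive units. Prescribe the unit averages $y=(y_1,\dots,y_D)$ of a block. Write $\bar y$ and $\operatorname{Var}(y)$ for their empirical mean and variance. We claim that, given all earlier signs,
$$
P(\text{the unit averages equal }y\mid\text{past})
\le2^D\exp\{-D\ell\,[I_{c'}(\bar y)-3\gamma-B\operatorname{Var}(y)]\}. \tag{7}
$$

Choose $j$ for $\bar y$ as in (5). Divide the block into $\lfloor D/(j+k)\rfloor$ periods and a remainder. In each period, skip $k$ units and test the next $j$.

The tested units form a window of length at most $L$. By the Chernoff bound, their prescribed averages have unconditional probability at most $\exp\{-\ell\sum_{\text{tested}}I(y_t)\}$. Conditioning on everything before the period adds at most $e^{-c'k\ell}$. The conditional probability is therefore at most
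$$
2\exp\Big\{-\ell\min\Big(\sum_{\text{tested}}I(y_t),\,kc'\Big)\Big\}.
$$
Multiply these bounds over the periods. By (4) and (5), the minima sum to at least
$$
DI_{c'}(\bar y)-(k^2+k)I_{\max}-\gamma D-D(\gamma+B\operatorname{Var}(y)).
$$
The choice of $D$ gives (7).

### B.3 Every word has a regular scale

Take a word of length $L$. For a divisor $\ell$ of $L$, partition the word into intervals of length $\ell$, and let $e(\ell)\in[0,1]$ be the mean of their squared averages.

The mean of $\operatorname{Var}(y)$ over the blocks at scale $i$ is $e(\ell_i)-e(D\ell_i)$. Convexity gives $e(D\ell_i)\ge e(\ell_{i+1})$, so these $Q$ differences sum to at most one. At some scale, the difference is at most $1/Q\le\gamma/B$.

Scale $i$ has at most $(\ell_i+1)^{L/\ell_i}$ possible lists of unit averages. Sum over all scales and over the lists whose mean variance is at most $\gamma/B$. For each list, apply (7) to successive blocks. This yields
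$$
\mathbb E[e^{-uS_L}\mid C_j,\ j\le0]
\le\sum_{i=1}^Q(2\ell_i+2)^{L/\ell_i}e^{L(\Lambda_{c'}(u)+4\gamma)}
\le e^{L(\Lambda_{c'}(u)+5\gamma)},
$$
where the last step uses (6). Iterate over consecutive words of length $L$. An incomplete final word contributes a factor of at most $e^{uL}$, so Proposition 4 follows. ∎

## C The Construction

We prove Proposition 5. All densities are relative to $\pi$.

### C.1 Parameters

Write
$$
I=I(m),\qquad \theta=\frac c{I+c},\qquad \kappa=(1-\theta)I-b>0,\qquad \zeta=\gamma/3 .
$$
We have $I-b>\theta I=c(1-\theta)$. For a large integer $k_0$, the number $\omega=\theta^{-1/k_0}>1$ therefore satisfies
$$
\beta:=c(1-\theta/\omega)<I/\omega-b. \tag{8}
$$
Put $d_k=\lceil D\omega^k\rceil$ for $k\ge1$ and $d_k=0$ for $k\le0$. Take $D\ge1$ so large that $d_k-d_{k-1}\ge(\log4)/\kappa$ for all $k\ge1$, and
$$
\sigma:=e^I\sum_{k\ge1}2^{k-1}e^{-\kappa d_k}<\zeta e^{-\zeta b},\qquad
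\sum_{k\ge1}e^{-(d_k-d_{k-1})(m-m')^2/2}\le\zeta. \tag{9}
$$
These choices, and the constants $K_1,K_2,\dots$ below, do not depend on $h$ or $L$.

We have $d_{k-k_0}\le\theta d_k+1$. For an integer $d\ge1$, let $j=j(d)\ge0$ be the largest index with $d_j\le d$. With $K_1=d_{k_0+1}$,
$$
d_j\ge d/\omega-K_1,\qquad d_{j-k_0}\ge\theta d/\omega-K_1,\qquad 2^j\le d^{\log2/\log\omega}. \tag{10}
$$

Now fix $h$ and $L$. Since $1-e^{-\zeta h}\ge\zeta he^{-\zeta b}$, condition (9) gives $e^{-\zeta h}+\sigma h<1$. Choose $\eta\in(0,1)$ with
$$
\chi:=1-(1+\eta)(e^{-\zeta h}+\sigma h)>0 .
$$
Set $n_0=d_{1+Lk_0}$, and choose $n_1\ge n_0$ with
$$
\zeta hn_1\ge hn_0+\log(1/\eta). \tag{11}
$$

### C.2 Perturbations that vanish under resampling

Consider a word $x$ of length $n$. For each $k\ge1$ with $d_k\le n$, its $k$th *shell* is the set of positions $(n-d_k,n-d_{k-1}]$. Define also the interval
$$
J_k=(n-d_k,\ n-d_{k-k_0}],
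$$
which is a union of shells. Let $E_k$ integrate out the coordinates in $J_k$ under $\pi$. These operators are commuting projections.

Let $G_n(x)=1$ if $n\ge n_0$ and every shell has average at most $m$. Otherwise let $G_n(x)=0$. Under $\pi$, a shell of length $\ell$ passes this test with probability at most $e^{-I\ell}$. Define $V_0=1$ and
$$
V_n(x)=\exp\Big\{h\sum_{t=1}^n\big(G_t(x_{1:t})-\zeta\big)\Big\},\qquad
W_n=(1-e^{-h})G_nV_n,
$$
$$
U_n=\prod_{k\ge1:\,d_k\le n}(\mathrm{Id}-E_k)\,W_n .
$$
When applied to a longer word, $V_t$ uses its first $t$ letters. Three properties follow from the definitions.

- **(a)** $E_kU_n=0$ whenever $d_k\le n$. Also, $U_n=0$ for $n<n_0$.
- **(b)** $W_n=V_n-e^{-\zeta h}V_{n-1}$, and $0\le W_n\le hG_nV_n$.
- **(c)** If $x$ and $x'$ share their first $t$ letters and $t\le t'\le n$, then $V_n(x')\le e^{b(n-t)}V_{t'}(x)$.

Property (c) holds because every increment of $\log V$ lies in $[-\zeta h,(1-\zeta)h]$.

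Expand $U_n=\sum_H(-1)^{|H|}E_HW_n$, where $E_H=\prod_{k\in H}E_k$. There are $2^{k-1}$ sets $H$ with largest element $k$. For each of them, only the last $d_k$ letters are resampled, and they include every shell in $J_k$. Properties (b) and (c) give
$$
E_HW_n\le he^{bd_k-I(d_k-d_{k-k_0})}V_{n-1}\le he^{I-\kappa d_k}V_{n-1}.
$$
Summing over nonempty $H$, we obtain
$$
U_n\ge V_n-(e^{-\zeta h}+\sigma h)V_{n-1}\qquad(n\ge1). \tag{12}
$$

We also need the size of $U_n$ when only a prefix is known.

**Lemma 8.** *For $1\le d<n$,*
$$
\mathbb E_\pi\big[\,|U_n|\ \big|\ x_{1:n-d}\big]\le K_2he^{-\beta d}V_{n-d}(x).
$$

*Proof.* Let $j=j(d)$. The conditional expectation resamples shells $1,\dots,j$, whose total length is $d_j$. Each of the $2^j$ sets $H\subseteq\{1,\dots,j\}$ thus contributes at most $he^{bd-Id_j}V_{n-d}$.

Suppose instead that $k=\max H>j$. The resampled shells then have total length at least
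$$
d_k-(d_{k-k_0}-d_j)_+\ \ge\ d_k-\theta(d_k-d_j)-1 .
$$
By (b) and (c), this term contributes at most
$$
h\exp\{I-(I-b)d_j-\kappa(d_k-d_j)\}\,V_{n-d}.
$$
The lower bound on shell lengths gives $\sum_{k>j}2^{k-1}e^{-\kappa(d_k-d_j)}\le2^j$. Since $d_j\le d$, all terms together are at most
$$
(1+e^I)\,2^jh\,e^{bd-Id_j}V_{n-d}.
$$
Apply (10). The strict inequality in (8) absorbs the polynomial factor in $d$. ∎

### C.3 Positivity and stationarity

A *tile* is an integer interval with length in $[n_0,n_1]$. For a finite interval $\Gamma$, define
$$
z_\Gamma(x)=\sum_{\mathcal T}\ \prod_{F\in\mathcal T}\eta\,U_{|F|}(x_F), \tag{13}
$$
where $\mathcal T$ ranges over families of disjoint tiles in $\Gamma$. The empty family contributes one. Every other family has mean zero by (a), so $\mathbb E_\pi z_\Gamma=1$.

We show that $z_\Gamma$ is positive. Write $z_M=z_{[1,M]}$, with $z_0=1$. Separating the tile that ends at $M$, if there is one, gives
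$$
z_M=z_{M-1}+\eta\sum_{n=1}^{\min(n_1,M)}z_{M-n}\,U_n(x_{M-n+1:M}).
$$
Set $y_0=0$ and
$$
y_M=\eta\sum_{n=1}^{\min(n_1,M)}z_{M-n}\,V_n(x_{M-n+1:M}).
$$
We claim that, for every word and every $M\ge1$,
$$
z_M\ge y_M+\chi z_{M-1}>0. \tag{14}
$$
Assume inductively that $z_0,\dots,z_{M-1}$ are positive and $y_{M-1}\le z_{M-1}$. Then
$$
\eta\sum_{n=1}^{\min(n_1,M)}z_{M-n}\,V_{n-1}(x_{M-n+1:M-1})\le\eta z_{M-1}+y_{M-1}\le(1+\eta)z_{M-1}.
$$
Inserting (12) into the recursion for $z_M$ proves (14) and continues the induction.

Thus $z_\Gamma$ is a probability density. Consider its marginal on a finite set $\Delta$. Every family containing a tile disjoint from $\Delta$ integrates to zero. The marginal therefore stops depending on $\Gamma$ once $\Gamma$ extends $n_1$ sites beyond $\Delta$ on both sides. These marginals are consistent and translation invariant, so they define a stationary law $P$.

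Every tile contains the $L+1$ disjoint intervals $J_1,J_{1+k_0},\dots,J_{1+Lk_0}$. A set of at most $L$ sites misses one of them. By (a), only the empty family contributes to the marginal on such a set. Hence $P$ agrees with $\pi$ on any $L$ coordinates.

### C.4 The mixing bound

At most one tile in a family contains both $v$ and $v+1$. Cutting (13) there gives
$$
z_M=z_v\,z_{(v,M]}+\sum_{d\ge1}R_{v,d},\qquad
R_{v,d}=\eta\sum_{n>d}z_{v+d-n}\,U_n(x_{v+d-n+1:v+d})\,z_{(v+d,M]},
$$
where the sums run over tiles inside $[1,M]$. The last factor is nonnegative and has mean one. Lemma 8 and $y_v\le z_v$ therefore give
$$
\mathbb E_\pi\big[\,|R_{v,d}|\ \big|\ x_{1:v}\big]\le K_2he^{-\beta d}z_v. \tag{15}
$$

Let $A$ and $B$ be cylinder events on positions at most $\tau$ and at least $\tau+g$, respectively, with $P(A)>0$. After translating them and taking $M$ large, we may compute their joint law from $z_M$.

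**Long gaps.** Suppose $g>d_1$, and cut at $v=\tau+d_1$. Every tile crossing the cut has its interval $J_1$ to the right of $\tau$. By (a), $P(A)=\mathbb E_\pi[z_v\mathbf 1_A]$.

Consider a crossing tile that ends at $v+d$, and put $j=j(d)$. Its interval $J_{\max(j,1)}$ lies in $(\tau,\ v+d-d_{j-k_0}]$. By (10), this interval lies inside the unobserved gap whenever
$$
d_1+(1-\theta/\omega)d+K_1<g .
$$
For such $d$, property (a) gives $\mathbb E_\pi[R_{v,d}\mathbf 1_A\mathbf 1_B]=0$. Sum (15) over the remaining $d$, and recall that $\beta=c(1-\theta/\omega)$. With $w_B=\mathbb E_\pi[z_{(v,M]}\mathbf 1_B]$, we obtain
$$
|P(A\cap B)-P(A)w_B|\le K_3he^{-cg}P(A).
$$
This also holds when $A$ is the whole space. Hence $|P(B\mid A)-P(B)|\le2K_3he^{-cg}$.

If $g>d_1+n_1$, every crossing tile has $J_1$ inside the gap. The error is then zero, so $P$ is finitely dependent.

**Short gaps.** Suppose $g\le d_1$, and cut at $v=\tau$. Put $w_A=\mathbb E_\pi[z_v\mathbf 1_A]>0$, and define $w_B$ as above. Summing (15) over all $d$ gives
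$$
|P(A\cap B)-w_Aw_B|\le K_4hw_A,\qquad |P(A)-w_A|\le K_4hw_A .
$$
Since $P(A\cap B)=P(A)P(B\mid A)$, these imply $|P(B\mid A)-w_B|\le2K_4h$. Consequently,
$$
|P(B\mid A)-P(B)|\le4K_4h\le4K_4e^{cd_1}he^{-cg}.
$$

Approximation by cylinder events extends both cases to the full past and future. Thus $\varphi(g)\le Khe^{-cg}$ for all $g\ge1$, with $K$ independent of $h$ and $L$.

### C.5 The gain in exponential moment

Take a window made of $t$ consecutive words of length $n_1$, and add $n_1$ sites on each side. By (14),
$$
z_M\ge\chi z_{M-1},\qquad z_M\ge\eta\,z_{M-n_1}V_{n_1}(x_{M-n_1+1:M}).
$$
Apply the first inequality across the right margin and the second across the $t$ words. The left margin integrates to one. Therefore
$$
\mathbb E_Pe^{-uS_{tn_1}}\ge\chi^{n_1}\Big(\eta\,\mathbb E_\pi\big[V_{n_1}e^{-uS_{n_1}}\big]\Big)^t. \tag{16}
$$

Let $\pi'$ be the law of independent signs with mean $m'$. Hoeffding's inequality and (9) give $\pi'(G_n=1)\ge1-\zeta$ for $n\ge n_0$. It follows that
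$$
\mathbb E_{\pi'}\log V_{n_1}\ge h\big((1-2\zeta)n_1-n_0\big).
$$
Change measure to $\pi'$ and apply Jensen's inequality. The relative entropy is $n_1I(m')$, so (11) yields
$$
\log\Big(\eta\,\mathbb E_\pi\big[V_{n_1}e^{-uS_{n_1}}\big]\Big)\ge n_1\big(-um'-I(m')+(1-3\zeta)h\big).
$$
Letting $t\to\infty$ in (16) completes the proof of Proposition 5. ∎

## D The Moment Thresholds

*Proof of Theorem 1.* Put $u=rs$. For $0<c<\infty$, formula (1) reads
$$
s\,\Xi(c)=\min_{-1\le m<0}I_c(m)/|m| .
$$

For part 1, choose $0<c'<c$ with $r<\Xi(c')$. Then $-um-I_{c'}(m)<0$ for $m<0$. The same inequality holds at $m=0$ because $I(0)>0$, and for $m>0$ because $u>0$. By compactness, $\Lambda_{c'}(u)<0$. Apply Proposition 4 with small $\gamma$, followed by Lemma 7.

For part 2 with $c=\infty$, the independent law is an example. Otherwise choose a finite $c_1>c$ with $\Xi(c_1)<r$. The definition of the rate supplies a $K_0$ with
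$$
e^{-c_1n}\le K_0a_n\qquad(n\ge1). \tag{17}
$$
By continuity, some $m'\in(-1,0)$ has $-um'-I_{c_1}(m')>0$. Take $m>m'$ close to $m'$, take $b$ just below $I(m)-I_{c_1}(m)$, and take $\gamma$ small. Then
$$
-um'-I(m')+(1-\gamma)b>0 .
$$
Apply Proposition 5 at rate $c_1$ with $h=b$. For every $L$, it gives a law with $\Lambda_P(u)>0$ and $\varphi(n)\le KbK_0a_n$. Lemma 7 finishes the proof. ∎

*Proof of Corollary 2.* Since $s<u_0$, the function minimized in (2) is positive. It tends to infinity as $m\uparrow0$, so its minimum is attained. Rearranging (1) shows that $\Xi(c)>1$ for $c>c_\star$ and $\Xi(c)<1$ for $c<c_\star$. Apply Theorem 1 with $r=1$. ∎

*Proof of Theorem 3.* If $c=\infty$, Theorem 1 gives $\xi_\star(a)=\xi_0$.

Otherwise fix a finite $c_1>c$ and $K_0$ as in (17). Apply Proposition 5 at rate $c_1$ with
$$
m=0,\qquad m'=1-2q,\qquad \gamma=\tfrac12,\qquad b=\tfrac12\big(I(0)-I_{c_1}(0)\big).
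$$
Choose $h\le b$ with $KhK_0\le1$. This choice does not depend on $L$, and the resulting law lies in $\mathcal C(a,L)$. Since $I(1-2q)=(2q-1)u_0$,
$$
\Lambda_P(u)\ge(2q-1)(u-s_a),\qquad s_a:=u_0-\frac h{2(2q-1)}.
$$
Here $s_a>0$ because $h<I(0)<I(1-2q)$. Lemma 7 gives $\xi(P)\le s_a/s<\xi_0$, and it gives infinite mean cost when $s>s_a$. ∎

## E Refreshing Hidden Chains

We prove Theorem 6.

### E.1 The guarantee

Fix $0<u<\min\{u_0,\log(1/\rho)\}$. Realize the chain using independent refresh coins with success probability $1-\rho$. At a refresh, the new state is drawn from $\nu$. Define
$$
w_n=\mathbb E[e^{-uS_n};\ \text{the next refresh is at }n+1\mid\text{refresh at }1],
$$
$$
v_n=\mathbb E[e^{-uS_n};\ \text{refresh at }n+1\mid\text{refresh at }1].
$$
Then $v$ is the renewal sequence of $w$: we have $v_0=1$ and $v_n=\sum_{i=1}^nw_iv_{n-i}$. Also,
$$
w_n\le\rho^{-1}(\rho e^u)^n\quad(n\ge1),\qquad
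v_n=\mathbb E[e^{-uS_n};\text{refresh at }1]\le e^{n\Lambda_\pi(u)}\quad(1\le n\le L).
$$

Choose $1<t<t'$ with $t'e^{\Lambda_\pi(u)}<1$ and $t'\rho e^u<1$. Choose $M$ so that
$$
\sum_{n>M}\rho^{-1}(t\rho e^u)^n<1-t/t',
$$
and then choose $L>M$ with $M(t'e^{\Lambda_\pi(u)})^{L-M}<1$. These choices do not depend on the chain.

We claim that $\sum_{n\le M}w_n(t')^n\le1$. Otherwise these weights dominate a probability law on $\{1,\dots,M\}$. A renewal process with that law must visit $(L-M,L]$. This would give
$$
1\le\sum_{L-M<n\le L}v_n(t')^n\le M(t'e^{\Lambda_\pi(u)})^{L-M},
$$
contrary to the choice of $L$.

It follows that $\sum_nw_nt^n<t/t'+(1-t/t')=1$, and hence $\sum_nv_nt^n<\infty$. Split a stationary path at its first and last refresh. An initial or final piece of length $n$, or a whole path with no refresh, has weight at most $\rho^{-1}(\rho e^u)^n$. Therefore $\sum_nt^n\,\mathbb Ee^{-uS_n}<\infty$, which gives $\Lambda_P(u)<0$. Lemma 7 proves the lower bound in Theorem 6.

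### E.2 The matching example

The independent law belongs to the class and attains $\xi_0$. For the other term, start with the $\pi$-probabilities of words of length $L+1$. Let $w$ consist of $L-1$ minus signs. Add $q(1-q)^L$ to the probabilities of the words $-w-$ and $+w+$. Subtract the same amount from $+w-$ and $-w+$, which leaves those two words with probability zero.

The marginals on the first $L$ and the last $L$ letters are unchanged. The new law thus defines a Markov kernel $Q$ on words of length $L$, with the product law $\pi_L$ invariant. The all-minus word is absorbing. Use the kernel
$$
R(x,\cdot)=\rho\,Q(x,\cdot)+(1-\rho)\pi_L(\cdot),
$$
and emit the last letter of each state.

Given the refresh times, the stretches between them are independent stationary $Q$-paths. Every window of length $L$ therefore agrees with $\pi$. Starting from the all-minus state and avoiding refreshes gives
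$$
P(S_n=-n)\ge(1-q)^L\rho^n .
$$
Hence $\Lambda_P(u)\ge u+\log\rho$. By Lemma 7, $\xi(P)\le\log(1/\rho)/s$ for every $L$. ∎
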